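# A CUBE-ROOT LAW FOR CONVEX MINIMIZATION WITH INEXACT QUASI-GRADIENTS AND MODERATE BOUNDED NOISE

Claude

*Autonomous unpublished manuscript*

## FOREWORD

How many stochastic quasi-gradients are needed to minimize a non-smooth convex function with very steep ravines? Let $n$ be the dimension, $L$ the Lipschitz constant, $R$ a bound on the norm of a minimizer, $\sigma$ an almost sure bound on the noise, and $\varepsilon$ the accuracy. Put $N=\max\{1,(\sigma R/\varepsilon)^2\}$, and assume that sampling can be repeated at a point.

For $N\le n$ we construct a variable-metric algorithm that needs $\tilde O(nN^{1/3})$ queries, with $L$ entering only through logarithms. The best published bound of this kind known to us is $\tilde O(nN)$. The algorithm works with unbiased subgradients. It also works when their means are history-dependent $\gamma$-subgradients, with $\gamma$ a small fixed fraction of $\varepsilon$. For this wider class of oracles we prove a lower bound that matches up to logarithms when $\ln^2 n\lesssim N\le n$ and $LR\ge n\varepsilon$.

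## INTRODUCTION

Urjas'ev [1] proposed to control the parameters of a stochastic quasi-gradient algorithm by auxiliary gradient procedures. He observed that control of the step size alone stalls on ravine functions, and suggested controlling the metric as well. This raises the question of how far any such control can remove the effect of a ravine when the gradients are noisy.

Without noise, cutting-plane methods need $\tilde O(n)$ queries. Noise alone costs order $N$ queries, even in one dimension. Averaging the noise out of every cut multiplies these costs, and one might hope instead to add them.

For bounded noise with $N\le n$, and quasi-gradients with slightly inexact, history-dependent means, we show that the answer lies in between: it is $nN^{1/3}$ up to logarithms, provided $L$ is large enough. The upper bound (Theorem 1) holds for every Lipschitz convex function with a minimizer in the given ball. It covers ordinary unbiased oracles, and the noise distribution may be unknown and vary from point to point. The lower bound (Theorem 2) uses both inexactness and history dependence. We do not claim that the exponent $1/3$ is optimal for unbiased oracles.

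We use the following designations:

- $\|\cdot\|$ is the Euclidean norm, and $\|x\|_S=\langle x,Sx\rangle^{1/2}$ for $S\succeq0$;
- $r_+=\max(r,0)$ and $r_-=\max(-r,0)$, applied to vectors by coordinates, as is $|r|$;
- $\langle y,y'\rangle_w=w\sum_i y_iy_i'$ for a number $w>0$, with norm $\|y\|_w$;
- $C$ denotes absolute constants;
- $\tilde O$ hides powers of $\ln(n(2+LR/\varepsilon))$.

## 1. THE PROBLEM, NON-FORMAL DESCRIPTION AND A BRIEF REVIEW OF RESULTS

Let $f:\mathbb R^n\to\mathbb R$ be convex and $L$-Lipschitz, with a minimizer $x^*$ such that $\|x^*\|\le R$. Put $f^*=f(x^*)$. We seek $\hat x$ with $f(\hat x)\le f^*+\varepsilon$.

A **$(\gamma,\sigma)$-oracle** works as follows. When a point $x$ is first queried, the oracle fixes a distribution for that point. The choice may depend on the past. Every query at $x$ returns a fresh sample $\xi$ from this distribution. Its mean $g(x)$ satisfies

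$$f(z)\ge f(x)+\langle g(x),z-x\rangle-\gamma\quad\text{for all }z,\qquad \|\xi-g(x)\|\le\sigma\quad\text{a.s.}\tag{1}$$

In particular $\|g(x)\|\le L$. The usual unbiased oracle with bounded noise is the special case where $\gamma=0$ and the distributions are fixed in advance. Inexact means and dependence on the past belong to Ermoliev's notion of a stochastic quasi-gradient [2].

**EXAMPLE** *A stochastic minimax problem.* Let $f(x)=\max_y E\varphi(x,y,\vartheta)$, with $\varphi$ convex in $x$. At a new point, a subroutine started from its earlier outputs finds and stores a $\gamma$-maximizer $y(x)$. A subgradient of $\varphi(\cdot,y(x),\vartheta)$, with fresh $\vartheta$, then satisfies the first condition in (1).

### 1.1. Earlier Approaches

The stochastic subgradient method needs $O((L^2+\sigma^2)R^2/\varepsilon^2)$ queries [3], which is polynomial in the steepness of the ravine. Gradient control of step sizes and matrices, as in [1], is now studied under the name of hypergradient descent [4], [5]. For exact subgradients, space dilatation [6] and cutting planes [3], [7] make the dependence on $L$ logarithmic.

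Following Sidford and Zhang [8], Marsden, O'Carroll, Sidford and Zhang [9] obtained $\tilde O(nN)$ queries for unbiased oracles of bounded variance. They obtained $\tilde O(n+N)$ for isotropic noise, and asked whether isotropy can be dropped. At $N=n$ and for arbitrary bounded noise, Theorem 1 reduces the bound $n^2$ to $n^{4/3}$. Theorem 2 shows that no algorithm valid for all the oracles (1) can attain $\tilde O(n+N)$.

### 1.2. The Idea of the Algorithm

Take $R=\varepsilon=1$. An average of $J$ samples gives the normal of a cut with an error of order $\sigma/\sqrt J$. We build the metric from $\tilde O(n)$ such normals, while the steps use single samples.

Far from the point where it was measured, the value of a stored cut may be wrong by $\sigma/\sqrt J$. This error changes only when the search moves. We therefore treat the offset of each cut as a parameter and control it by a gradient procedure. Convexity bounds the errors on one side, which makes the cost of tracking them linear in the length of the path.

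The center of the search is chosen so that this length, measured in the norm of the noise, is $\tilde O(\sigma/\sqrt J)$. A unit of length costs $\tilde O(n)$ queries. The total is $\tilde O(nJ+n\sigma/\sqrt J)$, which is smallest at $J=N^{1/3}$.

Several ingredients have known sources. The metric is related to the online Newton step [10] and online row sampling [11]. Combinations of cuts serve as accuracy certificates [12]. Tracking at a cost governed by path length goes back to Zinkevich [13]. The center is a Gaussian version of the Steiner points used in convex body chasing [14], [15].

## 2. CONTROL OF THE ALGORITHM PARAMETERS

In this section $R=\varepsilon=1$ and $1\le\sigma^2=N\le n$. Other cases are reduced to this one in Section 3.1.

### 2.1. Constants and Records

Let $A$ be a large absolute constant. Put

$$\Lambda=A\ln(n(L+2)),\quad J=\lceil\Lambda^{10}N^{1/3}\rceil,\quad K=\lceil\log_2\sigma\rceil,\quad \mu=\Lambda^{-9}J,$$

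$$m=\lceil\Lambda^3n/J\rceil,\quad P=(K+1)Jm,\quad w=\frac{\Lambda^{-10}}P,\quad T=\lceil\Lambda^2/w\rceil,\quad U=\frac1{\Lambda wm}.$$

The constants $C$ do not depend on $A$. We take $A$ so large that $\Lambda$ exceeds them, and that each fixed polynomial in $n,L,\Lambda$ occurring below is at most $e^{\Lambda/2}$. Then

$$K+1\le\Lambda,\quad wP=\Lambda^{-10},\quad w\sigma^2\le\Lambda^{-13},\quad \sigma^2\le\Lambda^{-30}J^3,\quad \mu\ge1,\quad U\ge1.\tag{2}$$

The algorithm has $J$ *rounds*. Round $s$ has a center $c^s$ in the unit ball. It contains at most one *run* at each *level* $k=0,\dots,K$. Level $k$ works with the function $\omega_kf$, where $\omega_k=2^{k-K}$.

A run creates at most $m$ *records*, so there are at most $P$ in all. Record $i$ consists of:

- a point $x_i$, a level $k_i$ and a factor $\nu_i\in(0,1]$;
- the vector $v_i$, equal to $\nu_i$ times the average of $J$ fresh samples at $x_i$;
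- the empirical covariance $V_i$ of these samples, with divisor $J$;
- a *wear* $u_i$ and *offsets* $b_{ik}$, $k\le k_i$, all initially zero.

After every change, $b_{ik}$ is projected on $[-3\omega_k\sigma,3\omega_k\sigma]$. Until it is retired, the record *serves* the levels $k\le k_i$ through the affine functions

$$A_{ik}(x)=\omega_k\langle v_i,x-x_i\rangle+b_{ik}.$$

Summing over all records created before round $s$, retired or not, put

$$S_s=\mu I+\frac{w\Lambda^2}{J}\sum_iV_i .$$

### 2.2. A Run with Variable Metric

Write $c=c^s$, $S=S_s$ and $\omega=\omega_k$. A run maintains a point $x$ and multipliers $y_i$ for the records taking part in it. Put

$$q=\tfrac12\|y\|_w^2+\tfrac12\|x-c\|_S^2,\qquad Q=S+w\omega^2\sum_{i\text{ serves }k}v_iv_i^{\mathsf T}.$$

*Start.* Let $\psi$ be a convex function whose derivative is the projection on $[-U,U]$. Set

$$x^0=\arg\min_x\Big\{w\sum_{i\text{ serves }k}\psi(A_{ik}(x))+\tfrac12\|x-c\|_S^2\Big\},\qquad y_i=\psi'(A_{ik}(x^0)).$$

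If $q\ge1/2$, divide $y$ and $x^0-c$ by $\sqrt{2q}$ and make no steps.

*Retirement.* After the start and after each step, retire every record with $u_i+|y_i|\ge U$. Its multiplier stays fixed for the rest of the run.

*Step $t$.*

1. Draw a sample $\xi'$ at $x^t$. Set $\nu^t=1/\max\{1,\sqrt w\|\omega\xi'\|_{Q^{-1}}\}$. Call the step *steep* if $\nu^t<1$.
2. If the step is steep, then with probability $m/T$ create a record with $x_i=x^t$, $k_i=k$, $\nu_i=\nu^t$ and $y_i=0$, and update $Q$.
3. Draw a fresh sample $\xi^t$ at $x^t$. Set
$$x^{t+1}=x^t-\frac{\omega\nu^t}{T}Q^{-1}\xi^t,$$
and set $y_i=A_{ik}(x^{t+1})$ for all records serving level $k$.

*End.* The run ends when $q\ge1/2$, when it has created $m$ records, or when it has made $T$ steps. It is *complete* if it has made $T$ steps and at most half of them were steep.

Draw one fresh sample $\xi_i$ at the point of every record that took part, and form

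$$\hat\ell(z)=\frac\omega T\sum_t\nu^t\langle\xi^t,z-x^t\rangle+w\omega\sum_iy_i\nu_i\langle\xi_i,z-x_i\rangle.\tag{3}$$

Finally, set

$$u_i\leftarrow u_i+|y_i|,\qquad b_{ik}\leftarrow b_{ik}-y_i/2.\tag{4}$$

### 2.3. Control of the Offsets between Levels

Each round begins with a run at level 0. After a complete run at level $k-1<K$, the algorithm *attempts* to pass to level $k$.

Let $s'$ be the last round that had a run at level $k$, and let $\Delta=c^s-c^{s'}$. If there was no such round, take $\Delta=0$. For the records serving level $k$, put

$$\rho_i=\rho_i(\Delta)=\Big(\frac{\Lambda^2}J\|\Delta\|_{V_i}^2+\mu\|\Delta\|^2\Big)^{1/2},\qquad p=\frac1{\max\{1,\Lambda^2\|\rho\|_w\}}.$$

The attempt succeeds with probability $p$. On success, set

$$b_{ik}\leftarrow\text{the point of }[b_{ik}-\rho_i,\ b_{ik}+\rho_i]\text{ nearest to }2b_{i,k-1}.\tag{5}$$

Then, whether or not the attempt succeeded, set

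$$b_{i,k-1}\leftarrow b_{i,k-1}-4p\rho_i.\tag{6}$$

A successful attempt is followed by a run at level $k$. The round ends after an incomplete run, a failed attempt, or a run at level $K$.

### 2.4. Control of the Center

Let $\hat\ell_s$ be the sum of the functions (3) over round $s$. Put

$$\phi_s=\hat\ell_s+(\hat\ell_s)_+,\qquad \mu_0=\Lambda^8\mu=J/\Lambda,\qquad \Theta_s=\Lambda^8(S_s-\mu I),$$

$$h_s(\theta)=\max_{\|z\|\le1}\Big\{\langle\theta,z\rangle-\frac{\mu_0}2\|z\|^2-\sum_{j<s}\phi_j(z)\Big\}.$$

The maximizer is $z_s(\theta)=\nabla h_s(\theta)$. The center of round $s$ is

$$c^s=E_\theta\, z_s(\theta),\qquad\theta\sim\mathcal N(0,\Theta_s).$$

The output $\hat x$ is the average of the points $x^t$ of the non-steep steps of all complete runs at level $K$. If there are none, $\hat x=0$.

## 3. RATE OF CONVERGENCE AND ITS OPTIMALITY

### 3.1. The Upper Bound

**THEOREM 1** *There are absolute constants $\alpha_0,C>0$ and an algorithm, depending only on $n,L,R,\sigma,\varepsilon$, with the following property. For every $f$ as in Section 1 and every $(\gamma,\sigma)$-oracle with $0\le\gamma\le\alpha_0\varepsilon$, it returns an $\varepsilon$-minimizer with probability at least $0.9$. It uses at most*

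$$(n+N)\min(n,N)^{1/3}\,\big[C\ln(n(2+LR/\varepsilon))\big]^C$$

*queries. For $N\le n$ this is $\tilde O(nN^{1/3})$.*

**PROOF** Rescale so that $R=\varepsilon=1$, and increase $\sigma$ to 1 if necessary. Suppose first that $N\le n$. There are at most $\Lambda J$ runs, each using at most $2T+mJ+P$ queries. This gives the query bound.

The accuracy will follow from five lemmas. Put

$$r(x)=\langle g(x),x-x^*\rangle+\gamma\ \ge\ f(x)-f^*\ge0,\qquad \zeta_i=v_i-\nu_ig(x_i).$$

For a run put $D=\frac\omega T\sum_t\nu^tr(x^t)$. Let $\mathcal D$ be the sum of $D$ over all runs, and $\mathcal Q$ the sum of their final values of $q$. Also put

$$\bar c^s=E_{\theta\sim\mathcal N(0,\Theta_s)}z_{s+1}(\theta),\qquad \lambda_s=\|\bar c^s-c^s\|_{S_{s+1}}+\|c^{s+1}-\bar c^s\|_{S_{s+1}},\qquad \mathcal L=\sum_{s=1}^J\lambda_s.$$

**LEMMA 1** *All query points have norm at most 2, and no wear exceeds $2U$. At the end of a run, before (4), we have $q\le2$ and*

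$$\frac\omega T\sum_t\nu^t\xi^t+w\omega\sum_iy_iv_i+S(x-c)=0,\tag{7}$$

$$\frac\omega T\sum_t\nu^t\langle\xi^t,c-x^t\rangle+w\sum_iy_iA_{ik}(c)\ \ge\ q-2\Lambda^{-2}.\tag{8}$$

**PROOF** Steps are made only when $q<1/2$. Hence $\|x^t-c\|^2<1/\mu\le1$.

Any sample at $x^t$, and any average of such samples, differs from $\xi'$ by at most $2\sigma\le\frac12w^{-1/2}$. Since $Q\succeq I$, it follows that $\|\omega\nu^t\xi^t\|_{Q^{-1}}\le\frac32w^{-1/2}$. So a step $\delta x$ satisfies $\|\delta x\|_Q\le3/(2T\sqrt w)$. It changes $\sqrt{2q}$ by at most 1, and each $y_i$ by at most $3/(2Tw)\le1$. The bounds on $q$ and on the wear follow.

Equation (7) holds at the start by optimality, survives the rescaling, and is preserved by each step.

Denote the left side of (8) by $H$. At the start, (7) gives

$$H=w\sum_i y_iA_{ik}(x^0)+\|x^0-c\|_S^2\ge2q.$$

If rescaling occurs, then afterwards $H\ge1>q$. Before each step, every serving record has $y_i=A_{ik}(x^t)$. The step therefore changes $H$ by

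$$\langle S\,\delta x,x^t-c\rangle+\langle\delta y,y\rangle_w=\delta q-\tfrac12\|\delta x\|_Q^2 .$$

Summation gives (8). ∎

**LEMMA 2** *At most $15Jm/\Lambda$ records are created.*

**PROOF** A run adds at most $2\sqrt{P/w}$ to the total wear, and a retired record ends with wear at least $U$. So the number of retirements is at most

$$Z=2\Lambda J\sqrt{P/w}\,/U=2\Lambda^{-3}Jm.$$

Follow the matrix $Q$ of a fixed level $k$ through the whole algorithm. It stays between $\mu I$ and $e^\Lambda\mu I$. It decreases only at retirements, each of which lowers $\ln\det Q$ by at most $\Lambda$.

A record created at level $k$ has $\sqrt w\|\omega_kv_i\|_{Q^{-1}}\ge1/2$ before $Q$ is updated, by comparison with $\xi'$ as in Lemma 1. It thus raises $\ln\det Q$ by at least $\ln(5/4)>1/5$. Summing over levels gives at most $5\Lambda^2(n+Z)\le15Jm/\Lambda$ records. ∎

The next lemma must hold for all directions at once, because the centers depend on the records. Its proof uses the Gaussian perturbation argument of PAC-Bayesian margin bounds [16].

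**LEMMA 3** *On an event $\mathcal G$ of probability at least $1-3e^{-\Lambda}$, the following hold:*

*(a) $\|\zeta_i\|\le\Lambda\sigma/\sqrt J$ for all records;*

*(b) for every $\Delta$, at most $2J$ records have $|\langle\zeta_i,\Delta\rangle|>\rho_i(\Delta)$;*

*(c) for every $\Delta$ and $s$, the records created before round $s$ satisfy $w\sum_i\langle\zeta_i,\Delta\rangle^2\le\|\Delta\|_{S_s}^2$.*

**PROOF** We use two published inequalities. By [17], the average $\bar\eta$ of $J$ independent centered vectors of norm at most $\sigma$ satisfies

$$\Pr\{\|\bar\eta\|>a\sigma\sqrt{2/J}\}\le2e^{-a^2}.\tag{9}$$

By [18, Theorem 1], for $J$ i.i.d. variables in an interval of length $b$, with empirical variance $V$,

$$|\bar X-EX|\le\sqrt{2Va/J}+3ba/J\quad\text{with probability at least }1-3e^{-a}.\tag{10}$$

Let $\bar\eta_i$ be the average of the $J$ noise vectors $\eta$ of record $i$, so that $\zeta_i=\nu_i\bar\eta_i$. By (9), all $\|\bar\eta_i\|$ are at most $\Lambda\sigma/\sqrt J$, except with probability $e^{-\Lambda}$. This gives (a).

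For a fixed vector $u$, let $X$ be the projection of $\langle\eta,u\rangle$ on $[-2\sigma,2\sigma]$. Let $I_i(u)$ indicate that (10), with $a=2\Lambda$, fails for these variables in record $i$. Conditioning successively on the past gives

$$E\exp\sum_iI_i(u)\le(1+6e^{-2\Lambda})^P\le2.$$

Let $G$ be an independent standard Gaussian vector. By Markov's inequality, $E_G\exp\sum_iI_i(G/\sqrt J)\le e^\Lambda$ except with probability $2e^{-\Lambda}$. The variational inequality for relative entropy then gives, for all unit $\Delta$,

$$\sum_iE_GI_i(\Delta+G/\sqrt J)\le J/2+\Lambda\le J.\tag{11}$$

Fix a record and a unit $\Delta$, and take $u=\Delta+G/\sqrt J$. Each of the following has $G$-probability at least $15/16$:

- none of the $J$ numbers $\langle\eta,u\rangle$ is changed by the projection;
- $|E_\eta X|\le\sigma/J$;
- $|\langle\bar\eta_i,G\rangle|\le4\|\bar\eta_i\|$;
- $\|G\|_{V_i}\le4\sigma$.

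The first fails with probability at most $2Je^{-J/2}$. For the second, note that

$$E_G|E_\eta X|\le E\big(|\langle\eta,G\rangle|/\sqrt J-\sigma\big)_+\le\sigma e^{-J/2}.$$

The last two follow from second moments, since $\operatorname{tr}V_i\le\sigma^2$.

If $E_GI_i(u)<1/2$, then some $G$ satisfies all four conditions and $I_i(u)=0$. For this $G$, (10) yields

$$|\langle\bar\eta_i,\Delta\rangle|\le2\sqrt{\Lambda/J}\,\|\Delta\|_{V_i}+C\Lambda\sigma/J\le\rho_i(\Delta),$$

where the last step uses (2). Together with (11) and homogeneity, this proves (b).

By (a) and (b), the sum in (c) is at most $w\sum_i\rho_i(\Delta)^2+2\Lambda^2w\sigma^2\|\Delta\|^2$. This is at most $\|\Delta\|_{S_s}^2$, because $wP\mu+2\Lambda^2w\sigma^2\le\mu$. ∎

Let $c$ be the center of the latest run at level $k$. Define the *error* of an offset by

$$e_{ik}=A_{ik}(c)-\omega_k\nu_i\langle g(x_i),c-x_i\rangle=b_{ik}+\omega_k\langle\zeta_i,c-x_i\rangle.\tag{12}$$

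Since $\|c-x_i\|\le3$, projecting an offset can only move its error toward zero. Also $|e_{ik}|\le6\omega_k\sigma$.

Write $e_k=(e_{ik})_i$ and put

$$M=8\sum_{\text{attempts}}(\mathbf 1_{\text{success}}-p)\,\langle\rho,|e_{k-1}|\rangle_w,$$

with the errors taken just before the attempt. Then $EM=0$.

**LEMMA 4** *On $\mathcal G$, with the errors taken just before (4),*

$$\sum_{\text{runs}}\langle y,e_k\rangle_w\le\tfrac12\mathcal Q+\Lambda\mathcal L+16\Lambda^{-2}\mathcal D+CJ/\Lambda+M.$$

**PROOF** Consider $\mathcal E=\sum_k\|e_k\|_w^2$. A retired record is removed from this sum after the update (4) of its last run. The quantity $\mathcal E$ starts at zero and is non-negative. We bound its increments.

*New records.* When a record is created in round $s$, all its levels have the current center $c^s$, and $\|c^s-x_i\|^2\le1/\mu$. By Lemma 3(a), new records contribute at most $2wP\Lambda^2\sigma^2/(J\mu)\le J/\Lambda$ in all.

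*A new center at level 0.* Since $\omega_0\sigma\le1$, this contributes at most $36wP$ per round.

*Update (4).* The increment is at most

$$-\langle y,e_k\rangle_w+\tfrac14\|y\|_w^2\le-\langle y,e_k\rangle_w+q/2.$$

*Update (5), together with the change of center at level $k$.* Let $e$ and $e'$ be the old and new errors of record $i$. Put $a=\omega_k\langle\zeta_i,\Delta\rangle$. Then $e'$ is the point of $[e+a-\rho_i,\ e+a+\rho_i]$ nearest to $2e_{i,k-1}$.

If $|a|\le\rho_i$, this interval contains $e$. So $e'$ lies between $e$ and $2e_{i,k-1}$, and $|e'-e|\le2\rho_i$. Hence

$$e'^2-e^2\le8\rho_i|e_{i,k-1}|.$$

Otherwise $|e'-e|\le2|a|$, so $e'^2-e^2\le24\sigma|a|$. By Lemma 3(a),(b), these exceptional records together contribute at most

$$48\Lambda w\sigma^2\sqrt J\|\Delta\|\le\sqrt\mu\|\Delta\|.$$

All records serving level $k$ were created no later than round $s'$. Consequently,

$$\max\{\|\rho\|_w,\ \sqrt\mu\|\Delta\|\}\le\|\Delta\|_{S_{s'+1}}\le\sum_{j=s'}^{s-1}\lambda_j.\tag{13}$$

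For successful attempts at one level, these ranges of $j$ are disjoint. So the exceptional contributions total at most $\Lambda\mathcal L$.

*Update (6).* The increment is at most $-8p\langle\rho,e_{k-1}\rangle_w+16\Lambda^{-4}$.

Now use $|e|=e+2e_-$ and $\|p\rho\|_w\le\Lambda^{-2}$. Apart from exceptional records and its term in $M$, an attempt contributes at most

$$16\Lambda^{-2}\|(e_{k-1})_-\|_w+16\Lambda^{-4},\tag{14}$$

where the norm is over the records serving level $k$.

It remains to bound these negative parts, and here convexity is used. The preceding run was complete. It therefore had a non-steep step $t$ with $\omega r(x^t)\le2D$, where $\omega=\omega_{k-1}$. By (1),

$$\langle g(x_i),x^t-x_i\rangle\le f(x^t)-f(x_i)+\gamma\le r(x^t)+\gamma.$$

The records in question served throughout that run. Let $y^t$ be their multipliers before step $t$. Then, before (4),

$$e_{i,k-1}=y_i^t-\omega\nu_i\langle g(x_i),x^t-x_i\rangle+\omega\langle\zeta_i,c^s-x^t\rangle\ge-|y_i^t|-(2D+\gamma)-|\langle\zeta_i,c^s-x^t\rangle|.$$

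We have $\|y^t\|_w<1$ and $\|c^s-x^t\|_{S_s}<1$. Update (4) increases the norm of the negative part by at most 1. By Lemma 3(c),

$$\|(e_{k-1})_-\|_w\le3+\sqrt{wP}\,(2D+\gamma)\le4+D.$$

Insert this in (14) and add all the increments. ∎

**LEMMA 5**

$$\Lambda^3\mathcal L\le 5J/\Lambda+3\sum_s\phi_s(x^*)-4\sum_s\hat\ell_s(\bar c^s).$$

**PROOF** Fix $s$. Expectations in this proof are over $\theta=\Theta_s^{1/2}G$, with $G$ standard Gaussian. Put $\delta=h_s-h_{s+1}$ and $z=z_{s+1}(\theta)$. Strong concavity gives

$$\delta-\hat\ell_s(z)\ge\hat\ell_s(z)_++\frac{\mu_0}2\|z-z_s(\theta)\|^2.$$

Combine this with $|\delta|\le(\delta-\hat\ell_s(z))+2\hat\ell_s(z)_+-\hat\ell_s(z)$ and take expectations:

$$E|\delta|+\mu_0\|\bar c^s-c^s\|^2\le3E\delta-4\hat\ell_s(\bar c^s).\tag{15}$$

Gaussian integration by parts gives

$$\|\bar c^s-c^s\|_{\Theta_s}=\max_{\|u\|=1}E[\langle u,G\rangle\delta]\le\Lambda E|\delta|+1.\tag{16}$$

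For the inequality, split at $|\langle u,G\rangle|=\Lambda-1$. The tail contributes at most $2e^{-(\Lambda-1)^2/8}(E\delta^2)^{1/2}$. Since $\delta$ is 2-Lipschitz, the Gaussian Poincaré inequality bounds $(E\delta^2)^{1/2}$ by $E|\delta|+2\|\Theta_s\|^{1/2}$.

A round creates at most $P/J$ records, so

$$\operatorname{tr}(\Theta_{s+1}-\Theta_s)\le\sigma^2/J^2\le\mu_0/\Lambda.$$

Let $\theta'\sim\mathcal N(0,\Theta_{s+1}-\Theta_s)$ be independent of $\theta$, and put $\delta'(\theta)=E_{\theta'}h_{s+1}(\theta+\theta')-h_{s+1}(\theta)$. The function $h_{s+1}$ is convex and its gradient is $\mu_0^{-1}$-Lipschitz. Therefore

$$0\le\delta'\le\frac1{2\Lambda},\qquad \|c^{s+1}-\bar c^s\|_{\Theta_s}\le\frac1{2\Lambda},\qquad \|c^{s+1}-\bar c^s\|\le(\mu_0\Lambda)^{-1/2}.$$

The middle bound again uses integration by parts.

Since $\Lambda^8S_{s+1}\preceq\Theta_s+2\mu_0I$, these bounds and (16) give

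$$\Lambda^4\lambda_s\le\Lambda E|\delta|+\mu_0\|\bar c^s-c^s\|^2+2.$$

By (15), $\Lambda^3\lambda_s\le3E\delta-4\hat\ell_s(\bar c^s)+2/\Lambda$.

Finally, put $\Phi_s=Eh_s(\theta)$. Then $\Phi_{s+1}=\Phi_s-E\delta+E\delta'$ and $\Phi_1=0$. Testing with $z=x^*$ gives $\Phi_{J+1}\ge-\mu_0/2-\sum_s\phi_s(x^*)$. Thus the terms $E\delta$ sum to at most $J/\Lambda+\sum_s\phi_s(x^*)$. ∎

We return to the theorem. For each run, let $\ell$ be the function (3) with $\xi_i$ replaced by $g(x_i)$. Define

$$\beta=\max_{\|z\|\le1}|\hat\ell(z)-\ell(z)|+\Big|\frac\omega T\sum_t\nu^t\langle\xi^t-g(x^t),x^*-x^t\rangle\Big|+\omega\gamma+w\omega\sum_i|y_i|\nu_i(r(x_i)+\gamma).$$

Let $\mathcal B$ be the sum of $\beta$ over all runs. Each run has $\hat\ell(x^*)\le-D+\beta$, so

$$\sum_s\phi_s(x^*)\le-\mathcal D+2\mathcal B.\tag{17}$$

By orthogonality of martingale differences, the first two terms of $\beta$ have expectations at most $6\sigma\sqrt w$ and $3\sigma/\sqrt T$. By Lemma 1, the last terms sum to at most

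$$2Uw\sum_i\omega_{k_i}\nu_i(r(x_i)+\gamma).$$

A steep step creates a record with probability $m/T$, after $g(x^t)$ and $\nu^t$ have been fixed. So this expression has expectation at most $2Uwm(E\mathcal D+2\gamma J)$. Since $Uwm=1/\Lambda$,

$$E\mathcal B\le3\gamma J+J/\Lambda+2E\mathcal D/\Lambda.\tag{18}$$

Next, (8) and (12) give

$$\ell(c^s)\ge q-2\Lambda^{-2}-\langle y,e_k\rangle_w.$$

By (7), the gradient of $\ell$ is $-S_s(x-c^s)-w\omega\sum_iy_i\zeta_i$. On $\mathcal G$, Lemmas 1 and 3(c) thus imply $|\ell(\bar c^s)-\ell(c^s)|\le4\lambda_s$. With Lemma 4 we obtain

$$\sum_s\hat\ell_s(\bar c^s)\ge\tfrac12\mathcal Q-5\Lambda\mathcal L-16\Lambda^{-2}\mathcal D-CJ/\Lambda-M-\mathcal B.$$

Substitute this and (17) in Lemma 5. On $\mathcal G$,

$$\tfrac12\Lambda^3\mathcal L+2\mathcal D+2\mathcal Q\le CJ/\Lambda+10\mathcal B+4M.$$

The quantities $\mathcal L,\mathcal D,\mathcal Q,|M|$ are always bounded by a polynomial in $n,L,\Lambda$. So the complement of $\mathcal G$ costs at most 1 when we take expectations. By (18),

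$$E[\Lambda^3\mathcal L+\mathcal D+\mathcal Q]\le C(\gamma+\Lambda^{-1})J.\tag{19}$$

Call a round *unfinished* if it has no complete run at level $K$. Such a round ends for one of three reasons.

- A run ends with $q\ge1/2$. This happens at most $2\mathcal Q$ times.
- A run creates $m$ records or has more than $T/2$ steep steps. The expected number of steep steps is $T/m$ times the expected number of records. By Lemma 2, there are at most $45J/\Lambda$ such runs in expectation.
- An attempt fails. Since $1-p\le\Lambda^2p\|\rho\|_w$, inequality (13) bounds the expected number of failures by $\Lambda^3E\mathcal L$.

Choose $\alpha_0$ small and $A$ large. By (19), both $E\mathcal D$ and the expected number of unfinished rounds are then at most $J/100$.

With probability at least $0.94$, we have $\mathcal D\le J/4$ and at most $J/2$ unfinished rounds. On this event $\hat x$ is an average of at least $JT/4$ points, and

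$$f(\hat x)-f^*\le\frac{T\mathcal D}{JT/4}\le1.$$

It remains to treat $N>n$. Replace each query by the average of $b=\lceil2\Lambda^2N/n\rceil$ queries. Let $\bar\eta$ be its noise, and put $a=\sigma\sqrt{2/b}$.

Let $F$ be the union of $\{\|\bar\eta\|>a\sqrt\Lambda\}$ and an independent event of probability $e^{-\Lambda}$. On $F$, replace $\bar\eta$ by $E[\bar\eta\mid F]$. The mean is unchanged. By (9), $\Pr F\le3e^{-\Lambda}$, and the modified noise has norm at most

$$a\sqrt\Lambda+e^\Lambda E(\|\bar\eta\|-a\sqrt\Lambda)_+\le\Lambda a\le\sqrt n.$$

So the averaged oracle can be coupled with a $(\gamma,\sqrt n)$-oracle, and the two executions agree with probability at least $0.99$. The case $N=n$ completes the proof. ∎

### 3.2. The Lower Bound

The hard function combines Nemirovski's chain of linear pieces [19], a wall in the spirit of Bubeck, Jiang, Lee, Li and Sidford [20], and a random ravine whose slope is masked by noise. Every advance along the chain requires finding the bottom of the ravine again.

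**THEOREM 2** *For each $\alpha\in(0,1]$ there is a constant $C_\alpha$ with the following property. Let $n\ge2$ and*

$$\gamma=\alpha\varepsilon,\qquad C_\alpha\ln^2n\le N\le n,\qquad LR\ge n\varepsilon.$$

*Suppose a randomized algorithm finds an $\varepsilon$-minimizer with probability at least $2/3$ for every $f$ as in Section 1 and every $(\gamma,\sigma)$-oracle. Then in the worst case it makes at least*

$$\frac{nN^{1/3}}{C_\alpha\ln^{5/3}n}$$

*queries.*

**PROOF** The notation of Sections 2 and 3.1 is no longer in use. Constants may depend on $\alpha$. Taking $C_\alpha$ large forces $n$ to be large.

We construct an instance with $\varepsilon=1/2$ and $\gamma=\alpha/2$, to be rescaled afterwards. With $C_1$ large and then $c_1$ small, put

$$j=\lfloor c_1(N/\ln^2n)^{1/3}\rfloor\ge2,\qquad d=\lceil C_1j\ln n\rceil,\qquad n'=n-d\ge n/2,\qquad \kappa=2500/\gamma^2.$$

*The function.* Let $a_1,\dots,a_j$ be a uniformly random orthonormal system in $\mathbb R^d$. Put $p_0=0$ and $p_t=a_1+\dots+a_t$.

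Let $\delta_t(u)$ be the distance from $u$ to $\operatorname{conv}(p_0,\dots,p_t)$. Let $\theta_t(u)$ be the unit vector from the nearest point of this hull toward $u$, with $\theta_t(u)=0$ on the hull.

Let $W$ be an independent $n'\times d$ standard Gaussian matrix, with rows $W_k$. For $x=(u,v)\in\mathbb R^d\times\mathbb R^{n'}$ put

$$f_t(x)=\max\Big\{\max_{i\le t}(1-\langle a_i,u\rangle),\ \ \delta_t(u),\ \ \kappa\|\sqrt n\,v-Wu\|_\infty\Big\},\qquad f=f_j.$$

Then $f^*=0$ is attained at $(p_j,Wp_j/\sqrt n)$. With probability at least $0.97$, this point has norm at most $10\sqrt j$ and $f$ is $3\kappa\sqrt n$-Lipschitz.

The noise will be bounded by $2d$. Our choices give

$$(2d\cdot10\sqrt j/\varepsilon)^2\le N,\qquad 3\kappa\sqrt n\cdot10\sqrt j/\varepsilon\le n.$$

So on this event the rescaled instance is admissible.

*The oracle.* Regard $f_t$ as the maximum of $t+2n'$ affine functions and $\delta_t$. Let $g_t(x)$ be the gradient of the first piece attaining the maximum, using $(\theta_t(u),0)$ for $\delta_t$.

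The *ideal oracle* keeps a stage $t$, initially 1. Suppose it receives a new point $x$. If $t<j$ and $f_t(x)<1-\gamma/2$, it marks $x$ as the *special point* $(u^t,v^t)$ and increases $t$ by one. It then assigns to $x$ the mean $g_t(x)$, with $\mathcal N(0,dI_d)$ noise in the $u$-coordinates.

The *actual oracle* differs in two ways. It replaces noise of norm above $2d$ by zero. It replaces a mean that violates (1) by an exact subgradient. It is thus a $(\gamma,2d)$-oracle.

Count the output as a last query. Let $\tau$ bound the number of queries; we may assume $\tau\le n^2$.

Call $(t,u)$ *generic* if

$$|\langle\theta_t(u),p_i-p_t\rangle|\le\gamma/8\quad\text{for all }i>t.$$

This implies $|\langle a_i,u\rangle|\le\gamma\delta_t(u)/4$ for $i>t$.

During stage $t$, the ideal history depends on the orthonormal system only through $a_1,\dots,a_t$. The spherical cap bound shows that each pair $(t,u)$ examined by the oracle is generic except with probability at most

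$$2j\exp\Big(-\frac{(d-j)\gamma^2}{128j}\Big).$$

At most $2\tau$ pairs are examined. For large $C_1$, with probability at least $0.99$, all of them are generic and no noise has norm above $2d$.

On this event the two oracles agree, as we now check. At stage $j$ the mean is an exact subgradient. At a stage $t<j$, the mean $g_t(x)$ is assigned only when $f_t(x)\ge1-\gamma/2$. This also holds just after an advance, because the new linear piece is then at least $1-\gamma/4$. Hence

$$f(x)\le\max\{f_t(x),\ 1+\gamma f_t(x)/4\}\le f_t(x)+3\gamma/4.$$

Moreover, $f(z)\ge f_t(x)+\langle g_t(x),z-x\rangle-\gamma/8$ for all $z$. For affine pieces this is immediate. For the distance it follows from

$$\delta_j(u')\ge\langle\theta_t,u'\rangle-\max_{i\le j}\langle\theta_t,p_i\rangle\ge\delta_t(u)+\langle\theta_t,u'-u\rangle-\gamma/8.$$

So (1) holds.

On the same event, any point whose mean is assigned at a stage $t<j$ has

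$$f(x)\ge\max\{1-\gamma\delta_t(u)/4,\ \delta_t(u)-\gamma/8\}>1/2.$$

A successful algorithm must therefore reach stage $j$. Consequently, with probability at least $1/2$, the ideal execution produces $j-1$ generic special points.

*The special points have large rank.* Let $X$ and $Y$ be the matrices with columns $u^t$ and $v^t$. Let $B$ have rows $a_i-a_{i+1}$, $i<j$. Then $\|B\|\le2$, and $Bp_t$ is the $t$-th coordinate vector for $1\le t<j$.

A generic special point satisfies

$$\delta_t(u^t)<1,\qquad \langle a_t,u^t\rangle>\gamma/2,\qquad |\langle a_{t+1},u^t\rangle|\le\gamma/4.$$

So the columns of $BX$ have norm at most 3, and its diagonal entries are at least $\gamma/4$. Its singular values thus have sum at least $\gamma(j-1)/4$ and sum of squares at most $9(j-1)$.

By the Cauchy–Schwarz inequality, at least $r=\lceil\gamma^2(j-1)/576\rceil$ of them are at least $\gamma/8$. Hence the following event $\mathcal S$ has probability at least $1/2$: there are $j-1$ special points, $X$ has $r$ singular values at least $\gamma/16$, and

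$$\|\sqrt n\,Y-WX\|_F\le\sqrt{n'j}/\kappa.$$

*Information needed.* Suppose $W$ were replaced by an independent copy. Projecting $WX$ on $r$ leading right singular vectors of $X$ would give $n'r$ independent Gaussian coordinates, each of standard deviation at least $\gamma/16$.

A ball of radius $\varrho$ in $\mathbb R^k$ has volume at most $(2\pi e\varrho^2/k)^{k/2}$. So $\mathcal S$ would have probability at most

$$\Big(\frac{256\,e\,j}{\kappa^2\gamma^2r}\Big)^{n'r/2}\le e^{-n'r}.$$

Augment the ideal transcript by revealing, at each query, the selected piece and whether the stage advanced. Let $I$ be its mutual information with $W$, conditional on the $a_i$ and the algorithm's random seed. Data processing applied to $\mathcal S$ gives

$$I\ge n'r/2-\ln2.$$

*Information available.* The added labels have entropy at most $\ln(6n)$ per query. Given the labels and the past, a reply depends on $W$ only when its $u$-part is $\pm\kappa W_k+\mathcal N(0,dI_d)$.

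The expected relative entropy of this part with respect to $\mathcal N(0,dI_d)$ is at most

$$\frac{\kappa^2}{2d}E\max_k\|W_k\|^2\le2\kappa^2.$$

Here we used $E\exp(\|W_k\|^2/4)=2^{d/2}$ and $d\ge2\ln n$. By the chain rule,

$$\tau\,(\ln(6n)+2\kappa^2)\ge n'r/2-\ln2.$$

Thus $\tau$ is at least a constant times $nj/\ln n$, which is the asserted bound. ∎

**COROLLARY** *Fix $0<\alpha\le\min(1,\alpha_0)$. Under the conditions of Theorem 2, the worst-case query complexity over $(\gamma,\sigma)$-oracles is $n(\sigma R/\varepsilon)^{2/3}$, up to powers of $\ln(nLR/\varepsilon)$.*

## 4. ON REALIZATION OF THE ALGORITHM AND THE LIMITS OF THE RESULTS

The theorems count oracle queries only. The steps of a run use rank-one changes of the metric, but each center is a Gaussian expectation of solutions of explicit convex programs, which we take to be computed exactly. The logarithmic factors are large and have not been optimized. No numerical experiments are reported.

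Three questions are not settled here.

1. *Unbiased oracles.* Theorem 1 applies to them, but Theorem 2 does not. The question of [9] is therefore answered here only for the wider oracle class (1).
2. *Larger noise.* For $N>n$, Theorem 1 gives $\tilde O(n^{1/3}N)$, and we do not claim that this is optimal.
3. *Heavy tails.* Lemma 3 uses bounded noise to estimate the error of each record from its own samples. A bound on the variance alone does not suffice for that argument.
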